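# Low-rank Interaction with Arbitrary Additive Effects: Near-Minimax Estimation in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data frame with numerical, binary and count columns is often modeled through an $n\times p$ parameter matrix, written as the additive effects of $q$ covariates plus an interaction of rank $r$. This model has about $r(n+p)+q$ degrees of freedom. Existing efficient estimators approach the corresponding rate when an orthogonality, incoherence or restricted eigenvalue condition keeps the two components apart. We show that no such condition is needed. For every fixed $r$ and $\varepsilon>0$, and for **every** dictionary of covariates, a polynomial-time estimator has squared Frobenius risk of order $(n+p+q^{1+\varepsilon})/\pi$ when entries are observed with probabilities of order $\pi$. For complete Gaussian data, this is optimal up to the exponent $\varepsilon$ for each dictionary. Nuclear norm penalization, in contrast, can have error $n^{3/2}$ on an $n\times n$ frame with one covariate and rank one. The method rests on the fact that the minors of all matrices in the model span a linear space of small dimension.

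## 1 Introduction

Low-rank models summarize a data frame by a few latent factors and predict its missing entries. When covariates are attached to the entries, their effects should be fitted together with the factors. Robin, Wai, Josse, Klopp and Moulines [26] proposed the LORIS model for this purpose, with the aim of an estimator that is both statistically and computationally efficient.

Joint fitting matters most when the covariates are correlated with the factors, as prices are with the tastes of customers. The analysis of [26] excludes this case by assuming that the interaction is orthogonal to every active covariate. Without such a condition, a combination of covariates can almost cancel a low-rank matrix. The remainder belongs to the model, but it may have high rank and be far from the span of the covariates. Detecting such cancellations is difficult: it is NP-hard to decide whether a linear space of matrices contains one of rank one [10, 15].

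It is therefore unclear whether separation conditions are the price of efficient computation. We prove that, for estimating the parameter matrix at bounded rank, they are not.

**Contributions.**

- In Section 2 we give an oracle inequality for heterogeneous and incomplete data frames, with no assumption on the dictionary or on the sizes of the two components. Its remainder is of order $(n+p+q^{1+\varepsilon})/\pi$. A lower bound of order $n+p+q$ holds for every dictionary.
- In Section 3 we construct the estimator from logarithmically many convex programs and prove that it runs in polynomial time. We also show that nuclear norm penalization misses the rate by a power of $n$, however it is tuned.
- In Section 4 we show that $q$ cannot be replaced by the number of active covariates, unless a planted vector problem that is believed to be hard has an efficient solution.

**Related work.** The bounds of [26] and its companion [25] are of order $\{r\max(n,p)+s\,d_X\}/\pi$ up to logarithms. Here $s$ counts the active covariates, and $d_X$ is the largest entrywise $\ell_1$ norm of a covariate matrix. They require orthogonality, and a single dense covariate makes $d_X$ of order $np$. Other matrix decomposition results use incoherence, spikiness or isometry conditions [1, 11, 23]. In panel regression with interactive effects, rates for the coefficients require the covariates to be separated from low-rank matrices [2, 3, 24].

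For an arbitrary dictionary, the best polynomial-time guarantee we know is the slow rate of nuclear norm penalization, obtained by the argument of [18]. For complete Gaussian data and a bounded interaction, it is $q+\sqrt{r\,np(n+p)}$. Rank-constrained least squares has a fast prediction rate without design conditions [20], but is intractable in general. A grid search over the additive effects takes time exponential in $q$. A related question for sparse regression, with a few ill-conditioned directions in the design, is studied in [16].

Linearized minors are used to find low-rank matrices in generic subspaces [7, 13, 15]. For arbitrary subspaces, [5] gives a subexponential algorithm for an approximate rank-one problem. We use the moment relaxation of [19], and the principle that the risk of a convex relaxation is governed by its correlation with noise [6, 12]. The orthogonality of random minors also plays a central role in [8]. To our knowledge, the dimension count (5) has not been used before to bound this correlation uniformly over all dictionaries.

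**Notations.** We write $\|\cdot\|_F$, $\|\cdot\|$, $\|\cdot\|_\star$ and $\|\cdot\|_\infty$ for the Frobenius, operator, nuclear and entrywise maximum norms. For a random variable, $\|\xi\|_{L^u}=(\mathbb E|\xi|^u)^{1/u}$. The map $\mathcal P_\Omega$ sets the entries outside $\Omega$ to zero. For real polynomials, $f\preceq g$ means that $g-f$ is a sum of squares. The letters $c,C$ denote positive absolute constants that may change between occurrences. Throughout, $n,p\ge2$ and $r\ge1$.

## 2 Problem Formulation

**Data model.** Column $j$ of the data frame $Y\in\mathbb R^{n\times p}$ has a known link function $g_j$, and the parameter matrix $M^0$ satisfies $\mathbb EY_{ij}=g_j'(M^0_{ij})$. The links $m^2/2$, $\log(1+e^m)$ and $e^m$ correspond to Gaussian, Bernoulli and Poisson columns. Only the entries in a set $\Omega$ are observed, and $\omega_{ij}$ is the indicator of $(i,j)\in\Omega$. The negative quasi-log-likelihood is

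$$\mathcal L(M)=\sum_{(i,j)\in\Omega}\{g_j(M_{ij})-Y_{ij}M_{ij}\}.$$

**Low-rank interaction with arbitrary additive effects.** The dictionary consists of known matrices $X(1),\dots,X(q)\in\mathbb R^{n\times p}$, called atoms. After discarding redundant atoms, we may take them to be linearly independent. Put $f_X(\alpha)=\sum_l\alpha_lX(l)$ and

$$\mathcal M_r=\{f_X(\alpha)+\Theta:\ \alpha\in\mathbb R^q,\ \operatorname{rank}\Theta\le r\},\qquad \mathcal M_r(a)=\{M\in\mathcal M_r:\|M\|_\infty\le a\}.\tag{1}$$

**Estimation problem.** The decomposition in (1) need not be unique. Our target is $M^0$ itself, which determines the means of all observed and missing entries. The estimate is not required to lie in $\mathcal M_r$.

**Statistical guarantees.** We use four assumptions, none of which involves the dictionary.

**H1.** $\|M^0\|_\infty\le a$ for a known $a\ge1$.

Only the sum of the two components is bounded. Each of them may be arbitrarily large.

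**H2.** Each $g_j$ is twice differentiable, and $0<\sigma_-^2\le g_j''\le\sigma_+^2$ on $[-2a,2a]$.

**H3.** The $Y_{ij}$ are independent, and $\|Y_{ij}-\mathbb EY_{ij}\|_{L^u}\le\sigma_Yu/2$ for all $u\ge2$.

Under H1, the three families above satisfy H2 and H3 with constants depending only on $a$.

**H4.** The $\omega_{ij}$ are independent of each other and of $Y$. Their means satisfy $0<\pi\le\pi_{ij}\le\bar\pi$, where $\bar\pi(n+p)\ge\log^3(n+p)$.

The estimator depends on an integer $k\ge2r$, the largest order of the minors it uses. Define

$$\rho_k=k^2(n+p)+kq\,(np)^{r/k}.$$

**Theorem 1.** *Assume H1–H4. For every dictionary and every $k\ge2r$, the output $\hat M$ of Algorithm 1 satisfies*

$$\mathbb E\|\hat M-M^0\|_F^2\le C\,\frac{\bar\pi}{\pi}\left\{\frac{\sigma_+^4}{\sigma_-^4}\inf_{M\in\mathcal M_r(a)}\|M-M^0\|_F^2+\Big(a^2+\frac{\sigma_Y^2}{\sigma_-^4}\Big)\frac{\rho_k}{\pi}\right\}.\tag{2}$$

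The proof is in Appendix A. The running time is $(np)^{O(k)}$ times a polynomial in the input length (Theorem 2).

To read the bound, fix $\varepsilon\in(0,1]$ and take $k=\lceil4r/\varepsilon\rceil$. Young's inequality gives

$$q(np)^{r/k}\le q(n+p)^{\varepsilon/(1+\varepsilon)}\le q^{1+\varepsilon}+n+p.$$

Hence, when $M^0\in\mathcal M_r(a)$,

$$\mathbb E\|\hat M-M^0\|_F^2\le C'\,\frac{r^2}{\varepsilon^2}\cdot\frac{n+p+q^{1+\varepsilon}}{\pi},\tag{3}$$

where $C'$ depends only on $a,\sigma_-,\sigma_Y$ and $\bar\pi/\pi$. The choice $k=r\lceil\log_2(np)\rceil$ replaces the loss $q^\varepsilon$ by logarithmic factors, in quasi-polynomial time. The first term in (2) shows that the guarantee is stable when the model holds only approximately.

**Proposition 1.** *Suppose that all entries are observed and that $Y_{ij}\sim\mathcal N(M^0_{ij},1)$ independently. For every dictionary,*

$$\inf_{\hat M}\sup_{M^0\in\mathcal M_r(1)}\mathbb E\|\hat M-M^0\|_F^2\ge c\,(n+p+q).$$

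Thus, at fixed rank, (3) is minimax up to the factor $q^\varepsilon$, and up to a constant when $q^{1+\varepsilon}\le n+p$. The factor $1/\pi$ is already necessary without covariates [17]. All three propositions of the paper are proved in Appendix D.

## 3 A Relaxation by Minors

**A linear space containing the minors.** For $M\in\mathbb R^{n\times p}$, let $\Phi(M)$ be the vector of all minors $\det M_{I,J}$ with $0\le|I|=|J|\le k$. The minor of order zero equals one. Multilinearity and Laplace expansion give

$$\det(A+B)_{I,J}=\sum_{\substack{I'\subseteq I,\ J'\subseteq J\\|I'|=|J'|}}\pm\det A_{I',J'}\,\det B_{I\setminus I',J\setminus J'},\tag{4}$$

with signs depending only on the index sets. This formula defines a bilinear operation $*$ such that $\Phi(A+B)=\Phi(A)*\Phi(B)$.

The vector $\Phi(f_X(\alpha))$ is a polynomial of degree at most $k$ in $\alpha$. Write it as $\sum_{|\beta|\le k}\alpha^\beta v_\beta$. Let $e_{I,J}$ be the coordinate vectors, and set

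$$\mathcal K=\operatorname{span}\{v_\beta*e_{I,J}:\ |\beta|\le k,\ |I|=|J|\le r\}.$$

If $\operatorname{rank}\Theta\le r$, all minors of $\Theta$ of order above $r$ vanish. Since $\sum_{i\le r}\binom ni\binom pi\le3(np)^r$, we obtain

$$\Phi(\mathcal M_r)\subseteq\mathcal K,\qquad\dim\mathcal K\le3(np)^r\binom{q+k}{k}.\tag{5}$$

The exponent of $np$ in (5) does not grow with $k$. The risk will depend on the $k$-th root of $\dim\mathcal K$, which explains the term $q(np)^{r/k}$. A dimension count is also unaffected by near cancellations between the two components.

**Proposed method.** Regard the entries of $M$ as indeterminates. A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2k$ such that $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}f^2\ge0$ whenever $\deg f\le k$. Its radius around a matrix $Z$ is

$$\operatorname{rad}(\tilde{\mathbb E},Z)=\big(\tilde{\mathbb E}\|M-Z\|_F^{2k}\big)^{1/(2k)}.$$

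Let $Q$ be the orthogonal projector onto $\mathcal K^\perp$. Call $\tilde{\mathbb E}$ *admissible* if

$$\tilde{\mathbb E}\|Q\Phi(M)\|_2^2\le\eta^2,\qquad\eta=(2anp)^{-k}.\tag{6}$$

By (5), evaluation at any point of $\mathcal M_r$ is admissible. The slack $\eta$ serves only to give the feasible set an interior. For a center $Z$ and a scale $t\ge1$, consider

$$\mathsf P(Z,t):\quad\min_{\tilde{\mathbb E}\text{ admissible}}\mathcal L(\tilde{\mathbb E}M)\quad\text{s.t.}\quad\operatorname{rad}(\tilde{\mathbb E},Z)\le2t,\quad\|\tilde{\mathbb E}M\|_\infty\le2a.$$

The unknowns are the values of $\tilde{\mathbb E}$ on monomials. The objective is convex, and the constraints are linear or semidefinite.

> **Algorithm 1.**
> 1. Compute $Q$. Set $Z_0=0$, $t_0=a\sqrt{np}$ and $\ell=0$.
> 2. While $t_\ell\ge1$:
>    - Run the solver of Appendix C on $\mathsf P(Z_\ell,t_\ell)$, with additive tolerance $\sigma_-^2$.
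>    - If it returns a feasible $\tilde{\mathbb E}$, set $Z_{\ell+1}=\tilde{\mathbb E}M$. Otherwise set $Z_{\ell+1}=Z_\ell$.
>    - Set $t_{\ell+1}=t_\ell/2$ and increase $\ell$ by one.
> 3. Return $\hat M=Z_\ell$.

The algorithm has no penalty to tune, and it does not use $\sigma_Y$ or the sampling probabilities.

**Computation complexity.** We take the inputs to be rational, and assume that $g_j$ and $g_j'$ can be evaluated on $[-2a,2a]$ to any number of bits in polynomial time. For real inputs, Theorem 1 holds with exact minimizers in place of the solver.

**Theorem 2.** *Algorithm 1 runs in time $(np)^{O(k)}$ times a polynomial in the input length. If $\|Z_\ell-M^*\|_F\le t_\ell$ for some $M^*\in\mathcal M_r(a)$, then at stage $\ell$ the solver returns a feasible point, and*

$$\mathcal L(Z_{\ell+1})\le\mathcal L(M^*)+\sigma_-^2.\tag{7}$$

The proof is in Appendix C.

**Comparison to prior algorithms.** The MCGD method of [26] minimizes

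$$\mathcal L(f_X(\alpha)+\Theta)+\lambda_S\|\alpha\|_1+\lambda_L\|\Theta\|_\star.\tag{8}$$

Its iterations are far cheaper than ours. However, no analysis of (8) can give the rate (3), even when both components are bounded.

**Proposition 2.** *Consider the setting of Proposition 1, with $n=p$ a power of $4$. There are one atom $X$ and a rank-one matrix $\Theta^0$, both with entries in $[-1,1]$, such that $M^0=2X+\Theta^0$ has entries in $[-1,1]$ and the following holds. With probability tending to one, for all $\lambda_S,\lambda_L\ge0$, every minimizer of (8) satisfies*

$$\|\hat\alpha X+\hat\Theta-M^0\|_F^2\ge n^{3/2}/64.$$

On the same instance, Theorem 1 with $k=2$ gives risk $O(n)$.

## 4 Sparse Additive Effects

When only $s$ coefficients are nonzero, one would like to replace $q$ by $s$ in (3). We give evidence that this is impossible in polynomial time, even for an orthonormal dictionary.

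In the *planted sparse vector problem*, one observes $W\in\mathbb R^{m\times(n+1)}$. Under the null hypothesis its entries are independent standard Gaussians. Under the alternative, $W=[z,G]U$ with independent $z,G,U$. Here $G$ is standard Gaussian and $U$ is Haar orthogonal. The coordinates of $z$ are independently $\mathcal N(0,1/\varrho)$ with probability $\varrho$, and zero otherwise.

Mao and Wein [22] prove that low-degree polynomials fail to distinguish these hypotheses when $n\varrho\gg\sqrt m$. Polynomial-time tests are expected to fail there as well. For $0<\varepsilon<1/3$, the parameters

$$p=\lceil n^{1/3-\varepsilon}\rceil,\qquad m=np,\qquad\varrho=1/(2p)$$

lie in this regime by a power of $n$.

**Proposition 3.** *In the setting of Proposition 1, consider all orthonormal dictionaries with $q=np$ and all $M^0=f_X(\alpha)+\Theta\in\mathcal M_1(1)$ with $\|\alpha\|_0\le n$ and $\|\alpha\|_2\le n^3$. If a polynomial-time estimator has risk $o(np/\log n)$ uniformly on this class, then a polynomial-time test solves the planted problem with vanishing error probabilities. Running times here count real arithmetic operations.*

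For each dictionary, this class has a $1$-net of cardinality $e^{O(n\log n)}$, so least squares over the net has risk $O(n\log n)$. If the planted problem is hard, efficient estimators cannot improve on the order $n^{4/3-\varepsilon}/\log n$. This is our only conditional conclusion. The reduction uses one coordinate as the response, as in [9, 16].

**Conclusion.** At bounded rank, a data frame with additive effects and interactions can be estimated in polynomial time at nearly the minimax rate, whatever the covariates and however they are confounded with the interaction. The result is theoretical, since the programs are too large for routine use. It leaves open whether $q^\varepsilon$ can be removed in polynomial time, and what is achievable when the rank grows.

## A Statistical guarantees

If $k>\min(n,p)$, then $\rho_k\ge np$, and (2) follows from $\|\hat M-M^0\|_\infty\le3a$. We therefore assume $2\le2r\le k\le\min(n,p)$ in Appendices A and B. Let $\Lambda(A)$ be the vector of minors of $A$ of order exactly $k$.

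### A.1 Main result

Theorem 1 rests on a deterministic bound for the correlation between the relaxation and an arbitrary matrix.

**Theorem 3.** *Let $\|M^*\|_\infty\le a$. There is an orthogonal projector $\Pi$ of rank at most $\dim\mathcal K$, determined by $\mathcal K$ and $M^*$, with the following property. For every $\Xi\in\mathbb R^{n\times p}$, every $t\ge1$ and every admissible $\tilde{\mathbb E}$ with $\operatorname{rad}(\tilde{\mathbb E},M^*)\le t$,*

$$|\langle\Xi,\tilde{\mathbb E}M-M^*\rangle|\le t\,h(\Xi),\qquad h(\Xi)=3k\|\Xi\|+2\big(k!\,\|\Pi\Lambda(\Xi)\|_2^2\big)^{1/(2k)}.$$

We also need two lemmas. The first collects standard properties of pseudo-expectations.

**Lemma 1.** *Every pseudo-expectation satisfies the following.*

1. *If $f,g$ are sums of squares of degree at most $2$ and $0\le j\le k$, then $\tilde{\mathbb E}[f^{k-j}g^j]\le(\tilde{\mathbb E}f^k)^{1-j/k}(\tilde{\mathbb E}g^k)^{j/k}$.*
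2. *For affine $f$, $|\tilde{\mathbb E}f|\le(\tilde{\mathbb E}f^{2k})^{1/(2k)}$. Also $\|\tilde{\mathbb E}M-Z\|_F\le\operatorname{rad}(\tilde{\mathbb E},Z)$.*
3. *$\operatorname{rad}(\tilde{\mathbb E},Z')^2\le2\operatorname{rad}(\tilde{\mathbb E},Z)^2+2\|Z-Z'\|_F^2$.*

**Lemma 2.** *Assume H4. Let $\Xi_{ij}=\omega_{ij}\zeta_{ij}$, where the $\zeta_{ij}$ are centered, independent of each other and of $\Omega$, and satisfy $\|\zeta_{ij}\|_{L^u}\le\sigma u/2$ for all $u\ge2$. For deterministic $M^*$,*

$$\|h(\Xi)\|_{L^4}\le C\sigma\sqrt{\bar\pi\rho_k}.$$

These three statements are proved in Appendix B.

### A.2 Proof of Theorem 1

Fix a deterministic $M^*\in\mathcal M_r(a)$, and put

$$\Xi=\mathcal P_\Omega(Y-\mathbb EY),\qquad b=\|\mathcal P_\Omega(M^*-M^0)\|_F,\qquad\kappa=\sigma_+^2/\sigma_-^2.$$

For $t\ge1$, let $\mathcal D(t)$ be the set of matrices $\tilde{\mathbb E}M-M^*$, where $\tilde{\mathbb E}$ is admissible, $\operatorname{rad}(\tilde{\mathbb E},M^*)\le4t$ and $\|\tilde{\mathbb E}M\|_\infty\le2a$. This set is deterministic, and its elements have entries in $[-3a,3a]$.

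**Error on the observed entries.** Call an index $\ell$ *good* if $\|Z_\ell-M^*\|_F\le t_\ell$. The index $0$ is good. Suppose that $\ell$ is good and $t=t_\ell\ge1$. By Theorem 2, the solver returns a feasible $\tilde{\mathbb E}$ and (7) holds. Lemma 1(3) gives $\operatorname{rad}(\tilde{\mathbb E},M^*)^2\le10t^2$. Therefore $\Delta=Z_{\ell+1}-M^*$ belongs to $\mathcal D(t)$.

By H2, $\nabla\mathcal L(M^*)+\Xi$ is supported on $\Omega$ and has Frobenius norm at most $\sigma_+^2b$. Strong convexity, (7) and Theorem 3 give

$$\frac{\sigma_-^2}{2}\|\mathcal P_\Omega\Delta\|_F^2\le\sigma_-^2+4t\,h(\Xi)+\sigma_+^2b\,\|\mathcal P_\Omega\Delta\|_F.$$

Using $\sigma_+^2by\le\sigma_-^2y^2/4+\sigma_+^4b^2/\sigma_-^2$, we obtain

$$\|\mathcal P_\Omega\Delta\|_F^2\le4+16t\,h(\Xi)/\sigma_-^2+4\kappa^2b^2.\tag{9}$$

**Error on all entries.** Define

$$U(t)=\sup_{D\in\mathcal D(t)}\Big|\sum_{i,j}(\omega_{ij}-\pi_{ij})D_{ij}^2\Big|,\qquad V(t)=4+\frac{16t\,h(\Xi)}{\sigma_-^2}+U(t).$$

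By (9), every good $\ell$ with $t_\ell\ge1$ satisfies

$$\pi\|Z_{\ell+1}-M^*\|_F^2\le V(t_\ell)+4\kappa^2b^2.\tag{10}$$

Let $\Sigma$ have entries $\epsilon_{ij}\omega_{ij}$, with independent Rademacher signs $\epsilon_{ij}$. The function $x^2$ is $6a$-Lipschitz on $[-3a,3a]$ and vanishes at zero. Symmetrization costs a factor $2$ in $L^4$ norm. The contraction principle [21, Theorem 4.12], applied given $\Omega$, removes the square at the cost of twice its Lipschitz constant. With Theorem 3, this yields

$$\|U(t)\|_{L^4}\le24a\,\Big\|\sup_{D\in\mathcal D(t)}|\langle\Sigma,D\rangle|\Big\|_{L^4}\le96at\,\|h(\Sigma)\|_{L^4}.$$

Apply Lemma 2 to $\Xi$ and $\Sigma$. Since $a$, $t$ and $\bar\pi\rho_k$ are at least one,

$$\|V(t)\|_{L^4}\le\frac{\pi t\,t_*}{8},\qquad t_*=C\Big(a+\frac{\sigma_Y}{\sigma_-^2}\Big)\frac{\sqrt{\bar\pi\rho_k}}{\pi}\ge1.$$

Markov's inequality now gives

$$\mathbb P\{V(t)>\pi t^2/8\}\le(t_*/t)^4.\tag{11}$$

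**Combining the stages.** Let $\ell$ be the largest index such that $0,\dots,\ell$ are all good. By Lemma 1(2), every stage $i$, good or not, satisfies $\|Z_{i+1}-Z_i\|_F\le2t_i$. Hence

$$\|\hat M-M^*\|_F\le t_\ell+\sum_{i\ge\ell}2t_i\le5t_\ell.$$

If $\ell$ is the final index, then $t_\ell<1\le t_*$. Otherwise $\ell+1$ is not good, so (10) gives $\pi t_\ell^2/4<V(t_\ell)+4\kappa^2b^2$. In that case, either $t_\ell^2\le32\kappa^2b^2/\pi$ or $V(t_\ell)>\pi t_\ell^2/8$. In all cases,

$$t_\ell^2\le t_*^2+\frac{32\kappa^2b^2}{\pi}+\sum_{i:\,t_i>t_*}t_i^2\,\mathbf 1\{V(t_i)>\pi t_i^2/8\}.$$

The scales $t_i$ are deterministic and dyadic. By (11), the last sum has expectation at most $4t_*^2/3$. Moreover $\mathbb Eb^2\le\bar\pi\|M^*-M^0\|_F^2$. Finally,

$$\mathbb E\|\hat M-M^0\|_F^2\le2\|M^*-M^0\|_F^2+50\,\mathbb Et_\ell^2.$$

Taking the infimum over $M^*$ proves (2). ∎

## B Technical results

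We use three elementary facts.

- If $0\preceq f\preceq f'$ and $0\preceq g\preceq g'$, then $fg\preceq f'g'$.
- For vectors of polynomials, $\langle u,v\rangle^2\preceq\|u\|_2^2\|v\|_2^2$, by Lagrange's identity.
- A pseudo-expectation preserves $\preceq$ in degree at most $2k$, and $|f|_\sim=(\tilde{\mathbb E}f^2)^{1/2}$ is a seminorm on polynomials of degree at most $k$.

### B.1 Proof of Lemma 1

Let $m_j=\tilde{\mathbb E}[f^{k-j}g^j]\ge0$. For $0<j<k$ and real $x,y$, the polynomial $f^{k-j-1}g^{j-1}(xf+yg)^2$ is a sum of squares of degree at most $2k$. Hence $m_j^2\le m_{j-1}m_{j+1}$. If some $m_j$ vanishes, then $m_1=\dots=m_{k-1}=0$. Otherwise $j\mapsto\log m_j$ is convex. In both cases (1) follows.

For (2), combine $(\tilde{\mathbb E}f)^2\le\tilde{\mathbb E}f^2$ with (1), applied to $f^2$ and $1$. The matrix inequality follows in the same way after summing over entries.

For (3), raise $\|M-Z'\|_F^2\preceq2\|M-Z\|_F^2+2\|Z-Z'\|_F^2$ to the power $k$, expand, and apply (1) to each term. ∎

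### B.2 Proof of Theorem 3

Here $\Delta=M-M^*$ is a matrix of polynomials. Set

$$A=\Xi^\top\Delta,\qquad x=\big(\tilde{\mathbb E}(\operatorname{tr}A)^{2k}\big)^{1/(2k)},\qquad\tau=t\|\Xi\|.$$

By Lemma 1(2), it suffices to prove $x\le t\,h(\Xi)$.

**Step 1: from the correlation to the minors.** By the Cauchy–Binet formula, $\langle\Lambda(\Xi),\Lambda(\Delta)\rangle$ is the sum of the principal minors of $A$ of order $k$. Expanding these minors gives

$$k!\,\langle\Lambda(\Xi),\Lambda(\Delta)\rangle=\sum_{w\in S_k}\operatorname{sgn}(w)\prod_{\gamma\text{ cycle of }w}\operatorname{tr}A^{|\gamma|}.\tag{12}$$

The identity permutation contributes $(\operatorname{tr}A)^k$.

Lagrange's identity gives $\|BB'\|_F^2\preceq\|B\|_F^2\|B'\|_F^2$ for polynomial matrices. Also $\|A\|_F^2\preceq\|\Xi\|^2\|\Delta\|_F^2$, because the difference is a nonnegative quadratic form in $\Delta$. Thus, for $i\ge2$,

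$$(\operatorname{tr}A^i)^2\preceq\|A\|_F^2\|A^{i-1}\|_F^2\preceq\big(\|\Xi\|^2\|\Delta\|_F^2\big)^i.$$

If $w$ moves exactly $j$ points, the square of its term in (12) is therefore

$$\preceq(\operatorname{tr}A)^{2(k-j)}\big(\|\Xi\|^2\|\Delta\|_F^2\big)^j.$$

By Lemma 1(1), that term has seminorm at most $x^{k-j}\tau^j$. At most $k^j$ permutations move exactly $j$ points, and none moves exactly one. The triangle inequality yields

$$x^k\le k!\,\big|\langle\Lambda(\Xi),\Lambda(\Delta)\rangle\big|_\sim+\sum_{j=2}^k(k\tau)^jx^{k-j}.\tag{13}$$

**Step 2: the size of the minors.** For a vector $u$ and an element $v$ of the exterior algebra, exterior multiplication by $u$ and its adjoint $\iota_u$ satisfy

$$\|u\wedge v\|_2^2+\|\iota_uv\|_2^2=\|u\|_2^2\|v\|_2^2.$$

By induction, $\|u_1\wedge\dots\wedge u_k\|_2^2\preceq\prod_i\|u_i\|_2^2$. The coordinates of the wedge product are the maximal minors of the matrix with rows $u_i$. Summing over all ordered $k$-tuples of rows of $\Delta$ gives

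$$k!\,\|\Lambda(\Delta)\|_2^2\preceq\|\Delta\|_F^{2k}.\tag{14}$$

**Step 3: using admissibility.** Let $T$ be the linear map sending $v$ to the coordinates of order $k$ of $v*\Phi(-M^*)$. Then $\Lambda(\Delta)=T\Phi(M)$. Define $\Pi$ as the orthogonal projector onto $T\mathcal K$.

The matrix $T$ has at most $(np)^k/(k!)^2$ rows. By (4), each row has at most $4^k$ nonzero entries, each at most $k!\,a^k$ in absolute value. Hence $\|T\|\le\|T\|_F\le(2a\sqrt{np})^k$.

Since $(I-\Pi)T$ vanishes on $\mathcal K$,

$$\langle\Lambda(\Xi),\Lambda(\Delta)\rangle=\langle\Pi\Lambda(\Xi),\Lambda(\Delta)\rangle+\langle T^\top(I-\Pi)\Lambda(\Xi),Q\Phi(M)\rangle.$$

By (14), the first term has seminorm at most $t^k\|\Pi\Lambda(\Xi)\|_2/\sqrt{k!}$. Inequality (14), evaluated at $\Xi$, also gives $\|\Lambda(\Xi)\|_2\le(\sqrt{np}\,\|\Xi\|)^k/\sqrt{k!}$. By (6), the second term thus has seminorm at most

$$\eta\,\|T\|\,\|\Lambda(\Xi)\|_2\le\|\Xi\|^k/\sqrt{k!}.$$

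Substituting in (13) and using $t\ge1$, we obtain

$$x^k\le t^k\sqrt{k!}\,\|\Pi\Lambda(\Xi)\|_2+(k\tau)^k+\sum_{j=2}^k(k\tau)^jx^{k-j}.$$

If $x\le3k\tau$, the claim holds. Otherwise the last two terms sum to at most $(1/9+1/6)x^k<x^k/2$. Then $x^k\le2t^k\sqrt{k!}\,\|\Pi\Lambda(\Xi)\|_2$, and again $x\le t\,h(\Xi)$. ∎

### B.3 Proof of Lemma 2

**The projected minors.** Distinct multilinear monomials in independent centered variables are orthogonal. Each minor of order $k$ is a signed sum of $k!$ such monomials, and different minors share none. Since $\mathbb E\Xi_{ij}^2\le\bar\pi\sigma^2$, the matrix $\mathbb E[\Lambda(\Xi)\Lambda(\Xi)^\top]$ is diagonal with entries at most $k!(\bar\pi\sigma^2)^k$. The projector $\Pi$ is deterministic, so (5) gives

$$\mathbb E\big[k!\,\|\Pi\Lambda(\Xi)\|_2^2\big]\le(k!)^2(\bar\pi\sigma^2)^k\dim\mathcal K\le3(np)^r\big(\bar\pi\sigma^2k(q+k)\big)^k.$$

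The second term of $h(\Xi)$ therefore has squared $L^{2k}$ norm at most $8\bar\pi\sigma^2k(q+k)(np)^{r/k}$. As $k\ge2r$, we have $(np)^{r/k}\le n+p$, so this is at most $8\bar\pi\sigma^2\rho_k$. The same bound holds in $L^4$, since $2k\ge4$.

**The operator norm.** Put $L=\max\{2,\log(n+p)\}$. For deterministic $B$ and standard Gaussian $G$, the bound of [4] on the entrywise product $B\circ G$ reads

$$\mathbb E\|B\circ G\|\le C\Big(\max_i\|B_{i\cdot}\|_2+\max_j\|B_{\cdot j}\|_2+\sqrt L\,\|B\|_\infty\Big).\tag{15}$$

By Gaussian concentration, (15) also holds for the $L^4$ norm. Symmetrization and Jensen's inequality bound the $L^4$ norm of $\|\Xi\|$ by a constant times that of $\|\Xi\circ G\|$. It remains to bound the right side of (15) in $L^4$ when $B=\Xi$.

First,

$$\big\|\,\|\Xi\|_\infty\big\|_{L^{2L}}\le(np)^{1/(2L)}\sigma L\le e\sigma L.$$

Next, let $S$ be the squared norm of one row or column of $\Xi$. Symmetrization, Khintchine's inequality and Cauchy–Schwarz give

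$$\|S-\mathbb ES\|_{L^L}\le C\sqrt L\,\big\|\,\|\Xi\|_\infty\big\|_{L^{2L}}\,\|S\|_{L^L}^{1/2}.$$

Hence $\|S\|_{L^L}\le2\mathbb ES+C\sigma^2L^3$, where $\mathbb ES\le\sigma^2\bar\pi(n+p)$. Taking the maximum over the $n+p$ rows and columns costs a factor at most $e$ in this norm. By H4,

$$\big\|\,\|\Xi\|\,\big\|_{L^4}^2\le C\sigma^2\{\bar\pi(n+p)+L^3\}\le C\sigma^2\bar\pi(n+p).$$

Adding the bounds for the two terms of $h$ proves the lemma. ∎

## C Proof of Theorem 2

We use the following form of the ellipsoid method [14]. Suppose that a closed convex set in $\mathbb R^d$ lies in a known ball of radius $R_1$ and has a polynomial-time separation oracle. Suppose also that the values and gradients of a convex objective can be approximated in polynomial time. Given $R_0$ and a tolerance $\delta_0$, the method returns a feasible point or nothing. Its running time is polynomial in $d$, $\log(R_1/R_0)$, $\log(1/\delta_0)$ and the input length. If the set contains a ball of radius $R_0$, it returns a $\delta_0$-optimal feasible point.

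**Size of the programs.** Since $q\le np$, the space $\mathcal K$ has $(np)^{O(k)}$ explicit rational generators. Gaussian elimination computes $Q$ exactly within the stated time. Each program has at most $(np+1)^{2k}$ unknowns. Its constraints are rational linear inequalities and positive semidefiniteness of the moment matrix, so it has a separation oracle. There are $O(\log(anp))$ programs.

**Outer ball.** Write $B=2anpk$. Every center satisfies $\|Z_\ell\|_\infty\le2a$. By Lemma 1(3), every feasible point therefore has $\operatorname{rad}(\tilde{\mathbb E},0)^2\le16a^2np$. A monomial $w$ of degree $j\le k$ satisfies $w^2\preceq\|M\|_F^{2j}$. Lemma 1(1) and Cauchy–Schwarz then bound all unknowns by $B^{Ck}$. We may take $R_1=B^{Ck}$.

**Inner ball.** Suppose $\|Z_\ell-M^*\|_F\le t_\ell$ with $M^*\in\mathcal M_r(a)$. Let $\tilde{\mathbb E}_0$ be expectation under the law of $M^*+\delta G$, where $G$ is standard Gaussian and $\delta=B^{-C_1k}$. Since $Q\Phi(M^*)=0$, a large enough absolute constant $C_1$ ensures

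$$\tilde{\mathbb E}_0\|Q\Phi(M)\|_2^2\le\delta^2B^{Ck}\le\eta^2/2,\qquad\operatorname{rad}(\tilde{\mathbb E}_0,Z_\ell)\le\tfrac32t_\ell,\qquad\|\tilde{\mathbb E}_0M\|_\infty\le a.$$

The normalized Hermite polynomials in $(M-M^*)/\delta$ of degree at most $k$ form an orthonormal basis under this law. Their monomial coefficients are at most $B^{Ck^2}$ in absolute value. The moment matrix of $\tilde{\mathbb E}_0$ therefore has smallest eigenvalue at least $B^{-Ck^2}$.

The linear constraints have coefficients at most $B^{Ck}$. It follows that a ball of radius $R_0=B^{-C_2k^2}$ around $\tilde{\mathbb E}_0$ is feasible, for an absolute constant $C_2$.

The solver is the ellipsoid method with these $R_0,R_1$ and $\delta_0=\sigma_-^2$. Evaluation at $M^*$ is feasible and has objective value $\mathcal L(M^*)$, which proves (7). ∎

## D Lower bounds

### D.1 Proof of Proposition 1

The model contains the span of the dictionary, all matrices supported on the first row, and all matrices supported on the first column. It thus contains a linear space $\mathcal V$ of dimension $d=\max(n,p,q)$.

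Draw $M^0$ from the standard Gaussian law on $\mathcal V$. Its entries have variances $v_{ij}\le1$ that sum to $d$. Each satisfies $\mathbb P(|M^0_{ij}|>1)\le\min(v_{ij},1/2)$. By Šidák's inequality [27], the probability of a symmetric box under a centered Gaussian law is at least the product of its marginal probabilities. Hence

$$\mathbb P(\|M^0\|_\infty\le1)\ge\prod_{i,j}e^{-2v_{ij}}=e^{-2d}.$$

Given $Y$, the law of $M^0$ is Gaussian on $\mathcal V$ with covariance $I/2$. A ball has the largest Gaussian measure when centered at the mean. For any estimator and $\delta=e^{-5}/8$, we therefore have

$$\mathbb P(\|\hat M-M^0\|_F^2\le\delta d)\le\mathbb P(\chi_d^2\le2\delta d)\le(2e\delta)^{d/2}\le\tfrac12e^{-2d}.$$

Conditionally on $\|M^0\|_\infty\le1$, the squared error exceeds $\delta d$ with probability at least $1/2$. The maximal risk on $\mathcal M_r(1)$ is thus at least $\delta d/2$. ∎

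### D.2 Proof of Proposition 2

Let $d=\sqrt n$, and let $w_0,\dots,w_d\in\{\pm1\}^n$ be distinct columns of a Hadamard matrix. Set

$$J=w_0w_0^\top,\qquad H=\frac1d\sum_{i=1}^dw_iw_i^\top,\qquad X=\frac{J+H}{2},\qquad\Theta^0=-J.$$

Then $M^0=H$, $\|H\|_\star=\|J\|_\star=n$ and $\|H\|_F=n^{3/4}$. Write $Y=H+E$. With probability tending to one, $\|E\|_F\ge3n/4$ and $|\langle E,H\rangle|\le n$. We work on this event.

For a minimizer of (8), put $A=H-\hat\alpha X$, $D=\hat\Theta-A$ and $R=E-D$. Thus $D$ is the estimation error and $R$ is the residual. The optimality conditions give

$$\|R\|\le\lambda_L,\qquad\langle R,A+D\rangle=\lambda_L\|A+D\|_\star,\qquad\hat\alpha\langle R,X\rangle\ge0.$$

Suppose $\|D\|_F\le n^{3/4}/8$. Then $\lambda_L\ge\|R\|_F/\sqrt n\ge\sqrt n/2$, and

$$\langle R,A\rangle\le\langle R,H\rangle\le n+n^{3/2}/8.\tag{16}$$

On the other hand, $\operatorname{rank}A\le d+1$ and $\|A\|_\star=(|1-\hat\alpha/2|+|\hat\alpha/2|)n\ge n$. Let $D_2$ be the compression of $D$ to the orthogonal complements of the column and row spaces of $A$, and let $D_1=D-D_2$. Then

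$$\|A+D\|_\star\ge\|A\|_\star+\|D_2\|_\star-\|D_1\|_\star,\qquad\|D_1\|_\star\le\sqrt{2(d+1)}\,\|D\|_F\le n/4.$$

It follows that

$$\langle R,A\rangle\ge\lambda_L(\|A+D\|_\star-\|D\|_\star)\ge\lambda_L(\|A\|_\star-2\|D_1\|_\star)\ge n^{3/2}/4.$$

This contradicts (16) for $n>64$. ∎

### D.3 Proof of Proposition 3

Write $W=[y,A]$, where $y$ is the first column. From $A$ alone, compute an orthogonal $m\times m$ matrix $O$ such that $OA$ is supported on its first $n$ rows. Identify $\mathbb R^m$ with $\mathbb R^{n\times p}$ by stacking columns, and take the columns of $O$ as atoms. Set

$$b=2\sqrt{\log m},\qquad M^0=Oy/b,\qquad Y=M^0+E,$$

with fresh standard Gaussian noise $E$. Run the estimator on $Y$ and this dictionary. Declare "planted" if $\|M^0\|_\infty>1$ or $\|\hat M-M^0\|_F^2\le m/(4b^2)$.

Under the null hypothesis, $M^0$ is independent of $O$ and has independent $\mathcal N(0,b^{-2})$ entries. The first event has probability at most $2/m$. Given $(O,Y)$, the matrix $M^0$ is Gaussian with covariance $(1+b^2)^{-1}I$. The second event therefore has probability at most $\mathbb P(\chi_m^2\le m/2)=o(1)$.

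Under the alternative, $W\phi=z$ for a uniformly distributed unit vector $\phi=(\phi_0,\theta)$. Hence

$$M^0=f_X\Big(\frac{z}{b\phi_0}\Big)-\frac{OA\theta}{b\phi_0}.$$

The last term is supported on one column, so its rank is at most one. With probability tending to one, $\|z\|_0\le n$, $\|z\|_2\le m$ and $|\phi_0|\ge1/n$. On this event, either $\|M^0\|_\infty>1$ and the test is correct, or the instance belongs to the stated class. In the latter case, the assumed risk bound and Markov's inequality show that the test declares "planted" with probability $1-o(1)$. ∎
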